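# Every MAC-Bayes Bound Has a Block-Sample Version, at the Sharp Price $\sqrt{e/(e-1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A block-sample MAC-Bayes bound replaces the divergence between posterior and prior with a sum $\Delta$ of divergences that each involve one block of the $n$ training samples. This sum can be finite when the classical divergence is infinite. So far, such versions have been derived for particular families of bounds. We show that, for losses in $[0,1]$, every MAC-Bayes bound has one, regardless of how it was proved. The bound remains valid with $\Delta$ in place of the classical divergence after multiplication by any constant larger than $\sqrt{e/(e-1)}\approx1.258$ and addition of $\mathcal O(\Delta/n)$. The reason is that every algorithm has a surrogate with the same output distribution and a small classical divergence which reproduces a fixed fraction of its generalization error, for all bounded losses at once. We determine the optimal tradeoff between this fraction and the divergence, and find that Gaussian mean estimation is the worst case. We also show that the order of the additive term cannot be improved, however large a multiplicative constant is allowed.

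## 1 Introduction

A learning algorithm $A=P_{W|S}$ maps a training set $S=(Z_1,\dots,Z_n)$, drawn i.i.d. from $P_Z$, to a random hypothesis $W$. Throughout, the spaces $\mathcal Z$ and $\mathcal W$ are standard Borel, and a *loss* is a measurable function $\ell:\mathcal W\times\mathcal Z\to[0,1]$. We write $\hat L(w,S)=\frac1n\sum_i\ell(w,Z_i)$ for the empirical loss, $L(w)=\mathbb E\ell(w,Z)$ for the population loss, and
$$\mathrm{gen}(A,\ell):=\mathbb E\big(L(W)-\hat L(W,S)\big)$$
for the expected generalization error.

MAC-Bayes (mean approximately correct) bounds control this error through the divergence of the algorithm from a prior $Q_W$. In their most general form, they read
$$\mathrm{gen}(A,\ell)\le B\big(P_W,R(A)\big),\qquad R(A):=\mathbb E\,D(P_{W|S}\|Q_W),\tag{1}$$
where:

- $B$ is nondecreasing in its second argument and may depend arbitrarily on $n$, $P_Z$, $\ell$ and $Q_W$.
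- $P_W$ is the output distribution of $A$. It determines the expected population loss, so bounds stated with a convex comparator function take the form (1) after Jensen's inequality and inversion.

We call $B$ a *classical bound* if (1) holds for every algorithm with $R(A)<\infty$.

Frey, Zhu and Gastpar (2026) split $S$ into $J=n/m$ blocks $S_1,\dots,S_J$ of size $m$ and work with
$$\Delta:=\sum_{j=1}^J\mathbb E\,D(P_{W|S_j}\|Q_W),$$
where $P_{W|S_j}$ is the conditional distribution of the output given block $j$. They show that the bounds obtained from a moment-generating function of a convex comparator have versions in which $\Delta$ replaces $R$. For the Gaussian sample mean, $R$ is infinite under every prior, while $\Delta$ is bounded under a suitable one.

Their proof is carried out block by block, and many classical bounds do not split over blocks. This raises the question we study: *which classical bounds have a block-sample version?* Since $R$ cannot be bounded in terms of $\Delta$, one might expect that few do. Our contributions are as follows.

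- We show that all of them do, up to a factor arbitrarily close to $\sqrt{e/(e-1)}$ and a remainder $\mathcal O(\Delta/n)$ (Corollary 1). This follows from the existence of a surrogate algorithm (Theorem 1). The constants do not depend on the dimension, the data distribution or the block size.
- As an application, we transfer the change-of-measure bound that keeps the expectation over $S$ outside the logarithm (Corollary 2). On the example of Frey et al., it gives the rate $1/n$ in place of $1/\sqrt n$ (Section 4).
- We prove that the factor is optimal whenever $m=o(n)$ (Section 5), and that the order of the remainder is optimal (Section 6).

Our results concern expectations, and the surrogate depends on $P_Z$. Section 7 discusses these limitations.

## 2 Related works

Expectation versions of PAC-Bayes bounds appear in Catoni (2007) and were named MAC-Bayes bounds by Grünwald et al. (2021). With the prior $P_W$, they become mutual information bounds such as that of Xu and Raginsky (2017). Bu et al. (2020) replaced $I(W;S)$ with individual-sample terms, and Harutyunyan et al. (2021) compared different subset sizes. Individual-sample or block versions have since been obtained for convex comparators (Hellström and Durisi, 2022; Frey et al., 2026), chaining (Zhou et al., 2022) and conditional mutual information (Lu et al., 2026). Each of these adapts the proof of a particular bound. We are not aware of an earlier result that treats the classical bound as a black box, or that shows a loss to be unavoidable in expectation. For high-probability statements, obstructions were found by Harutyunyan et al. (2022) and Frey et al. (2026).

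The best classical bound for a given output distribution is the value of an information-constrained optimal transport problem (Bai et al., 2023). For Gaussian processes, Liu (2026) characterized this value up to universal constants by a rate–distortion integral. We compare the values under two different information constraints, for arbitrary data and with the sharp constant.

Our proof borrows several ideas. The log-concave coupling in Lemma 3 and the argument for its existence are those of Hua, Song and Tudose (2026, Proposition 3.3); see also Nutz and Wiesel (2024). The covariance estimate that follows it is familiar from stochastic localization (Chen and Eldan, 2022). Lemma 1 is a multiplicative form of Lindeberg's method for free energies (Chatterjee, 2005). The counterexample in Section 6 uses the parallelogram law in the manner of Behrend (1946).

## 3 Block-sample versions of arbitrary MAC-Bayes bounds

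Let $K:=\sum_{i=1}^nI(W;Z_i)$. Since the samples are independent, $I(W;S_j)$ is at least the sum of the terms $I(W;Z_i)$ in block $j$. Hence
$$R(A)=I(W;S)+D(P_W\|Q_W),\qquad \Delta\ge K+J\,D(P_W\|Q_W).\tag{2}$$

**Theorem 1 (Surrogate algorithm).** *Let $t>0$ and $\eta\in(0,1/3]$, and put*
$$\rho:=e^{-8\eta}\sqrt{1-e^{-t}},\qquad C:=2\eta^{-3}+t\eta^{-1}.\tag{3}$$
*For every $P_Z$ and every algorithm $A$ with $K<\infty$, there is an algorithm $A'=P_{W'|S}$ with $P_{W'}=P_W$ and $I(W';S)\le tK$ such that, for all losses $\ell$,*
$$\big|\mathrm{gen}(A',\ell)-\rho\,\mathrm{gen}(A,\ell)\big|\le \frac{CK}{n}.$$

*Proof.* If $K=0$, take $W'$ independent of $S$. Otherwise, write $\pi:=P_W$ and $\kappa:=K/n$. We move the problem to a Gaussian model, construct a surrogate there, and move back.

**Finite spaces and one loss.** Assume first that $\mathcal W$ and $\mathcal Z$ are finite and that $\pi$ and $P_Z$ have full support. Let $\mathbb H$ be the space of functions $u:\mathcal Z\to\mathbb R$ with $\mathbb Eu(Z)=0$, with inner product $u\cdot v:=\mathbb E\,u(Z)v(Z)$ and norm $|u|_2$. On $\mathbb H^{\mathcal W}$ we use the inner product $\langle u,v\rangle:=\sum_w\pi_w\,u_w\cdot v_w$ and its norm $\|u\|$.

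Call $h\in\mathbb H^{\mathcal W}$ *admissible* if $\max_zh_w(z)-\min_zh_w(z)\le1$ for every $w$. In that case, $|h_w(z)|\le1$ and $|h_w|_2\le1/2$. Put $\Gamma(h):=\frac1n\sum_i\mathbb E\,h_W(Z_i)$, with the expectation taken under $A$. For a loss $\ell$, the choice $h_w=L(w)-\ell(w,\cdot)$ is admissible and gives $\Gamma(h)=\mathrm{gen}(A,\ell)$.

Let $G$ be a standard Gaussian vector in $\mathbb H$. For $X\in\{S,G\}$, define
$$\xi^S_w:=\sum_{i=1}^nh_w(Z_i),\qquad \xi^G_w:=\sqrt n\,h_w\cdot G,\qquad g_X(h,r):=\sup\frac{\mathbb E\,\xi^X_W}{n},$$
where the supremum is over all couplings of $W\sim\pi$ and $X$ with $I(W;X)\le r$. Finally, let $\mathcal M$ be the set of all $x\in\mathbb H^{\mathcal W}$ such that $x_w=\mathbb E(G\mid W=w)/\sqrt n$ under some coupling of $W\sim\pi$ and $G$.

The following lemmas hold for every admissible $h$. They are proved in Appendix A.

**Lemma 1.** *For $r>0$ and $\{X,X'\}=\{S,G\}$, we have $g_{X'}(h,r)\ge e^{-2\eta}g_X(h,r)-r/(n\eta)$.*

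**Lemma 2.** *There is $x\in\mathcal M$ with $\|x\|^2\le2\kappa$ and $\langle h,x\rangle\ge e^{-6\eta}\Gamma(h)-2\kappa/\eta^3$.*

**Lemma 3.** *If $x\in\mathcal M$ and $r\ge tn\|x\|^2/2$, then $g_G(h,r)\ge\sqrt{1-e^{-t}}\,\langle h,x\rangle$.*

With $x$ from Lemma 2, we obtain
$$\begin{aligned}g_S(h,tK)&\overset{(a)}{\ge}e^{-2\eta}g_G(h,tK)-t\kappa/\eta\\&\overset{(b)}{\ge}e^{-2\eta}\sqrt{1-e^{-t}}\,\langle h,x\rangle-t\kappa/\eta\\&\overset{(c)}{\ge}\rho\,\Gamma(h)-C\kappa,\end{aligned}\tag{4}$$
where (a) is Lemma 1, (b) is Lemma 3 together with $n\|x\|^2/2\le K$, and (c) is Lemma 2.

**General spaces and all losses.** Let $\mathcal C$ be the set of probability densities $p$ with respect to $\pi\otimes P_S$ that have marginals $\pi$ and $P_S$ and satisfy $\int p\log p\le tK$. Each $p\in\mathcal C$ defines an algorithm $A_p$. The set $\mathcal C$ is convex, closed in $L^1$ and uniformly integrable, so it is weakly compact.

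Call a loss *simple* if it is constant on the cells of a product of finite measurable partitions of $\mathcal W$ and $\mathcal Z$. Given such a loss, replace $W$ and the $Z_i$ by their cells and discard cells of probability zero. This does not increase $K$. The density of any coupling of the cells is also a density on the original spaces, with the correct marginals and the same mutual information. Therefore, (4) gives
$$\min_{p\in\mathcal C}\big(\rho\,\mathrm{gen}(A,\ell)-\mathrm{gen}(A_p,\ell)\big)\le C\kappa .$$
The expression in parentheses is affine in each of $p$ and $\ell$, and weakly continuous in $p$. Simple losses form a convex set. By the minimax theorem (Appendix A.1), a single $p$ satisfies the inequality for all simple losses.

Every loss is a $\pi\otimes P_Z$-almost everywhere limit of simple losses. Under both $A$ and $A_p$, the distribution of $(W,Z_i)$ is absolutely continuous with respect to $\pi\otimes P_Z$. Bounded convergence thus extends the inequality to all losses. Applying it to $1-\ell$ as well gives the absolute value. ∎

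In the corollaries, $\rho$ and $C$ are given by (3), and $A$ is any algorithm with $\Delta<\infty$.

**Corollary 1.** *For every classical bound $B$, every block size and every $t\ge1/J$,*
$$\rho\,\mathrm{gen}(A,\ell)\le B(P_W,t\Delta)+\frac{C\Delta}{n}.\tag{5}$$
*In particular, for $t=1$,*
$$\mathrm{gen}(A,\ell)\le e^{8\eta}\sqrt{\frac e{e-1}}\left(B(P_W,\Delta)+\frac{3\Delta}{\eta^3n}\right).$$

*Proof.* By (2), the surrogate satisfies $R(A')\le tK+D(P_W\|Q_W)\le t\Delta$, and $K\le\Delta$. Apply (1) to $A'$. ∎

**Remark 1.** Corollary 1 also identifies the best possible block-sample bound for any given learning problem. Consider the algorithms with output distribution $Q_W$, and let $B^*(r)$ be the supremum of their generalization errors subject to $R\le r$. These algorithms satisfy $\Delta\le R$. So, for every block size, the supremum subject to $\Delta\le r$ lies between $B^*(r)$ and $(B^*(r)+Cr/n)/\rho$, with $t=1$.

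**Corollary 2.** *For $\lambda>0$, let $\Psi(\lambda):=\mathbb E_{P_S}\log\mathbb E_{Q_W}e^{\lambda(L(W)-\hat L(W,S))}$. For $t\ge1/J$,*
$$\rho\,\mathrm{gen}(A,\ell)\le\frac{t\Delta+\Psi(\lambda)}{\lambda}+\frac{C\Delta}{n}.$$

*Proof.* The Donsker–Varadhan inequality, applied for each value of $S$, shows that $B(\pi,r)=(r+\Psi(\lambda))/\lambda$ is a classical bound. ∎

The term $\Psi(\lambda)$ is at most $\lambda^2/(8n)$, by Jensen's inequality and Hoeffding's lemma. It is also at most $\lambda\,\mathbb E\sup_w(L(w)-\hat L(w,S))$. It therefore benefits from the structure of the hypothesis class, but in general it does not split into a sum over blocks.

## 4 Example: Gaussian mean estimation

Consider the example of Frey et al. (2026), in which $Z_i\sim\mathcal N(\mu,1)$, the output is the sample mean, and $\ell(w,z)=\min\{(w-z)^2,1\}$. Take $Q_W=P_W=\mathcal N(\mu,1/n)$. Conditioning on one block multiplies the variance of $W$ by $1-1/J$, so for $J\ge2$,
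$$\Delta=\frac J2\log\frac J{J-1}\le\log2.\tag{6}$$

Subtracting the centered variable $\lambda(L(\mu)-\hat L(\mu,S))$ in the exponent does not change $\Psi(\lambda)$. The loss is $2$-Lipschitz in $w$, so Jensen's inequality and Hoeffding's lemma then give, for $\lambda<n/2$,
$$\Psi(\lambda)\le\log\mathbb E_{Q_W}\exp\frac{2\lambda^2(W-\mu)^2}{n}=-\frac12\log\Big(1-\frac{4\lambda^2}{n^2}\Big).$$
Corollary 2 with $\lambda=n/4$ and $t=1$ yields $\mathrm{gen}(A,\ell)\le\mathcal O(1/n)$ for every $m\le n/2$. The bound of Frey et al. has order $n^{-1/2}$. In this simple example the faster rate also follows from algorithmic stability. The derivation above, however, uses nothing about the algorithm except the value of $\Delta$.

## 5 Optimality of the constant

As $\eta\to0$, the factor in (5) approaches $\sqrt{1-e^{-t}}$. The Gaussian sample mean in high dimension shows that no larger factor is possible.

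**Theorem 2.** *Let $t>0$ and $C<\infty$ be arbitrary. Suppose that, as $n\to\infty$, either*

1. *$J\to\infty$, and $\rho>\sqrt{1-e^{-t}}$ is fixed, or*
2. *$J\ge2$ and $\rho>\sqrt{1-(1-1/J)^{tJ}}$ are fixed.*

*Then there are $P_Z$ and $\ell$ such that, for all large $n$, inequality (5) fails for some prior, classical bound and algorithm.*

*Proof.* Let $P_Z=\mathcal N(0,\mathrm{Id}_d)$. Let $c(z)$ clip every coordinate of $z$ to $[-M,M]$, and let $\delta^2$ be the mean square clipping error of one coordinate. Write $\hat w=w/|w|$ for $w\ne0$ and $\hat 0=0$, and define
$$\ell(w,z):=\frac12-\frac{\hat w\cdot c(z)}{2M\sqrt d}\in[0,1].$$
Then $L\equiv1/2$. Put $G=n^{-1/2}\sum_iZ_i$. The clipping errors are independent and centered, so by the Cauchy–Schwarz inequality every algorithm satisfies
$$\Big|2M\sqrt n\,\mathrm{gen}-d^{-1/2}\,\mathbb E(\hat W\cdot G)\Big|\le\delta.\tag{7}$$

An algorithm with $R\le r$ has $I(W;G)\le r$. The Gaussian rate–distortion bound gives $\mathbb E|G-\mathbb E(G|W)|^2\ge de^{-2r/d}$, and hence
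$$\mathbb E(\hat W\cdot G)\le\big(\mathbb E|\mathbb E(G|W)|^2\big)^{1/2}\le\sqrt{d(1-e^{-2r/d})}.$$
Thus, for every prior, the following is a classical bound:
$$B(\pi,r):=\frac{\sqrt{1-e^{-2r/d}}+\delta}{2M\sqrt n}.$$

Now let $A$ be the sample mean and $Q_W=P_W$. Then $\mathbb E(\hat W\cdot G)=\mathbb E|G|\ge\sqrt{d-1}$, because $\operatorname{Var}|G|\le1$. As in (6), $\Delta=\frac{dJ}2\log\frac J{J-1}\le d\log2$. By (7), inequality (5) would imply
$$\rho\big(\sqrt{1-1/d}-\delta\big)\le\sqrt{1-(1-1/J)^{tJ}}+\delta+\frac{2MCd\log2}{\sqrt n}.$$
Fix $d$ and $M$ large, so that $1/d$ and $\delta$ are small. In both cases of the theorem, this inequality fails for all large $n$. ∎

Since (5) follows from Theorem 1, the tradeoff $\sqrt{1-e^{-t}}$ is optimal there too. Equivalently, reproducing a fraction $\rho$ of the generalization error is always possible with mutual information $tK$ when $t>\log\frac1{1-\rho^2}$, and is impossible in general when $t$ is below this threshold.

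## 6 On the impossibility of removing the remainder

One might hope to absorb the term $C\Delta/n$ by accepting a smaller $\rho$ or a larger $t$. The next theorem rules this out, even for a remainder of order $o(\Delta/n)$.

**Theorem 3.** *Let $m=1$. For every $t>0$ and $\rho\in(0,1]$, there are $c>0$ and $\Delta_0<\infty$ with the following property. For all large $n$, there are $P_Z$, a loss with values in $\{0,1\}$, a prior, a classical bound $B$ and an algorithm $A$ such that $0<\Delta\le\Delta_0$ and*
$$\rho\,\mathrm{gen}(A,\ell)\ge B(P_W,t\Delta)+\frac{c\Delta}{n}.$$

The proof is given in Appendix B. The algorithm publishes pairwise sums of about $k$ rare high-dimensional samples, and thereby fits a constant fraction of them. A hypothesis that fits even two such samples must locate one of their sums almost exactly. The classical divergence charges for this precision and $\Delta$ does not. Consequently, an algorithm with $R\le t\Delta$ can rarely fit more than one sample.

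## 7 Conclusions and limitations

For bounded losses, every MAC-Bayes bound has a block-sample version. The price is the factor $\sqrt{e/(e-1)}$ and a remainder of order $\Delta/n$, and neither can be improved in general. Particular bounds, including those of Frey et al. (2026), can transfer at a lower price.

Three limitations remain. **(a)** The constant $C$ is large for small $\eta$, and we have not optimized it. The results determine rates and leading constants as $\Delta/n\to0$, and are not intended as numerical certificates at moderate $n$. **(b)** The surrogate is a tool for analysis. Like $\Delta$ itself, it depends on $P_Z$, and it carries no information about the tails of the original algorithm. **(c)** For a fixed number $J\ge2$ of blocks and $t=1$, we have only shown that the optimal factor lies between $(1-(1-1/J)^J)^{-1/2}$ and $(1-1/e)^{-1/2}$. For two blocks, this is roughly the interval $[1.155,1.258]$. We do not know whether the lower end is attained.

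## A Proofs of the lemmas in Section 3

We use the notation from the finite case in the proof of Theorem 1.

### A.1 Standard tools and a duality formula

- **Minimax theorem** (Fan, 1953). Let $\mathcal C$ be compact and convex, and let $\mathcal D$ be convex. If $f:\mathcal C\times\mathcal D\to\mathbb R$ is convex and lower semicontinuous in its first argument and concave in its second, then $\min_{\mathcal C}\sup_{\mathcal D}f=\sup_{\mathcal D}\min_{\mathcal C}f$.
- **Sudakov–Fernique inequality** (Adler and Taylor, 2007, Theorem 2.2.3). If Gaussian vectors $U,V$ have equal means and $\mathbb E(U_w-U_{w'})^2\le\mathbb E(V_w-V_{w'})^2$ for all $w,w'$, then $\mathbb E\max_wU_w\le\mathbb E\max_wV_w$.
- **Brascamp–Lieb inequality** (1976). A density that equals $e^{-c|y|^2/2}$ times a log-concave function has covariance at most $\mathrm{Id}/c$.
- **Gaussian channel identities** (Guo et al., 2005; Payaró and Palomar, 2009). Let $U$ have finite moments of all orders, let $Y_s=\sqrt s\,U+G'$ with an independent standard Gaussian vector $G'$, and put $\Sigma_s=\operatorname{Cov}(U|Y_s)$. For $s\ge0$,
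$$\frac{d}{ds}I(U;Y_s)=\frac12\mathbb E\operatorname{tr}\Sigma_s,\qquad\frac d{ds}\mathbb E\operatorname{tr}\Sigma_s=-\mathbb E\operatorname{tr}\Sigma_s^2.\tag{8}$$

For $\beta>0$, let $F_X(\beta):=\sup\big(\beta\,\mathbb E\xi^X_W-I(W;X)\big)$, with the supremum over all couplings of $W\sim\pi$ and $X$. The usual duality of entropic optimal transport states that
$$F_X(\beta)=\min_b\ \mathbb E\log\sum_w\pi_we^{b_w+\beta\xi_w^X},\tag{9}$$
where $b\in\mathbb R^{\mathcal W}$ satisfies $\sum_w\pi_wb_w=0$. Indeed, "$\le$" is the Donsker–Varadhan inequality. The function of $b$ is at least $\max_w(b_w+\log\pi_w)$, so it attains its minimum. At a minimizer, stationarity says that the kernel proportional to $\pi_we^{b_w+\beta\xi_w^X}$ has output distribution $\pi$. This kernel gives equality.

Mixing couplings shows that $g_X(h,\cdot)$ is concave. It is also nonnegative, nondecreasing and bounded. Taking a supergradient at $r>0$ therefore gives
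$$n\,g_X(h,r)=\inf_{\beta>0}\frac{F_X(\beta)+r}{\beta}.\tag{10}$$

The set $\mathcal M$ is convex and compact, since it is a weak\*-continuous linear image of the set of kernels from $G$ to $W$ with output distribution $\pi$. Put $\omega(h):=\max_{x\in\mathcal M}\langle h,x\rangle$, so that $g_G(h,r)\le\omega(h)$ for all $r$. Now divide (9) by $\beta$ and let $\beta\to\infty$. The mutual information is at most $\log|\mathcal W|$, and the logarithm in (9) differs from the largest exponent by at most $\log(1/\min_w\pi_w)$. Hence, for every $h\in\mathbb H^{\mathcal W}$ and with $b$ centered as before,
$$n\,\omega(h)=\inf_b\ \mathbb E\max_w\big(b_w+\sqrt n\,h_w\cdot G\big).\tag{11}$$

### A.2 Proof of Lemma 1

Fix a distribution $\nu$ on $\mathcal W$ with full support. Let $y_w=h_w(Z)$ if $X=S$, and $y_w=h_w\cdot G$ if $X=G$. Define
$$\phi_X(\beta):=\mathbb E\log\sum_w\nu_we^{\beta y_w},\qquad \sigma^2:=\frac12\sum_{w,w'}\nu_w\nu_{w'}|h_w-h_{w'}|_2^2,$$
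and let $\nu^\beta$ be the random distribution proportional to $\nu_we^{\beta y_w}$. We claim that, in both cases,
$$e^{-2\eta}\frac{\beta^2\sigma^2}2\le\phi_X(\beta)\le e^{2\eta}\frac{\beta^2\sigma^2}2\qquad(0\le\beta\le\eta).\tag{12}$$

For $X=S$, we have $\phi_S(0)=\phi_S'(0)=0$ and $\phi_S''(\beta)=\mathbb E\operatorname{Var}_{\nu^\beta}(y)$. The ratios $\nu_w^\beta/\nu_w$ lie in $[e^{-2\eta},e^{2\eta}]$. A variance is a minimum of mean square deviations, so $\operatorname{Var}_{\nu^\beta}(y)$ is within the same factors of $\operatorname{Var}_\nu(y)$, whose expectation is $\sigma^2$. Integrating twice gives (12).

For $X=G$, Gaussian integration by parts gives
$$\phi_G'(\beta)=\frac\beta2\sum_{w,w'}\mathbb E(\nu_w^\beta\nu_{w'}^\beta)\,|h_w-h_{w'}|_2^2.$$
With $\bar y=\sum_w\nu_wy_w$, two applications of Jensen's inequality show that
$$e^{-2\phi_G(\beta)}\le\frac{\mathbb E(\nu_w^\beta\nu_{w'}^\beta)}{\nu_w\nu_{w'}}\le\mathbb Ee^{\beta(y_w+y_{w'}-2\bar y)}.$$
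Since $|h_w|_2\le1/2$, the right side is at most $e^{2\beta^2}$, and $\phi_G(\beta)\le\beta^2/8$. The ratio thus lies in $[e^{-2\eta},e^{2\eta}]$, and integrating gives (12).

By (12), $\phi_X(e^{-2\eta}\beta)\le\phi_{X'}(\beta)$ for every $\nu$ and $\beta\le\eta$. Write $\sqrt n\,G$ as a sum of $n$ independent standard Gaussian vectors. In (9), fix $b$ and replace the $n$ summands of $e^{-2\eta}\beta\xi^X$ by those of $\beta\xi^{X'}$, one at a time. Conditionally on the other summands, each replacement changes the expectation by $\phi_{X'}(\beta)-\phi_X(e^{-2\eta}\beta)\ge0$, for a distribution $\nu$ determined by $b$ and those summands. Therefore
$$F_{X'}(\beta)\ge F_X(e^{-2\eta}\beta)\ge e^{-2\eta}\beta\,n\,g_X(h,r)-r\qquad(0<\beta\le\eta).$$
For $\beta\le\eta$, this gives $(F_{X'}(\beta)+r)/\beta\ge e^{-2\eta}n\,g_X(h,r)$. For $\beta>\eta$, we use that $F_{X'}(\beta)/\beta$ is nondecreasing to get
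$$\frac{F_{X'}(\beta)+r}\beta\ge\frac{F_{X'}(\eta)}\eta\ge e^{-2\eta}n\,g_X(h,r)-\frac r\eta.$$
The lemma follows from (10). ∎

### A.3 Proof of Lemma 2

**A preliminary surrogate.** We first show that every admissible $f$ satisfies
$$\Gamma(f)\le(1+4\eta)\,g_S(f,K/\eta^2)+6\kappa/\eta.\tag{13}$$

Let $1+u_w(z)$ be the density of $\frac1n\sum_iP_{W,Z_i}$ with respect to $\pi\otimes P_Z$, and let $\mathbb E_0$ denote expectation under $\pi\otimes P_Z$. Then $u\in\mathbb H^{\mathcal W}$ and $\Gamma(f)=\langle f,u\rangle$. Convexity of the KL divergence gives
$$\mathbb E_0\varphi(u)\le\kappa,\qquad\text{where }\ \varphi(y):=(1+y)\log(1+y)-y\ge\frac{y^2}{2+2|y|/3}.\tag{14}$$
In particular, $y^2\le3\varphi(y)$ for $|y|\le\eta$, and $|y|\le3\varphi(y)/\eta$ for $|y|>\eta$. Let $v_w$ be $u_w\mathbb 1_{|u_w|\le\eta}$ minus its mean under $P_Z$. Then
$$|v_w(z)|\le2\eta,\qquad\|v\|^2\le3\kappa,\qquad|\langle f',u-v\rangle|\le3\kappa/\eta\ \text{ for all admissible }f'.\tag{15}$$
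The last inequality holds because each $f'_w$ is centered and bounded by $1$.

Define the probability distributions $P_w^\pm:=(1\pm v_w/(2\eta))P_Z$. Draw $W\sim\pi$ and then $Y=(Y_1,\dots,Y_n)$ i.i.d. from $P_W^+$. Bounding the KL divergence by the $\chi^2$ divergence, we have
$$I(W;Y)\le n\sum_w\pi_wD(P_w^+\|P_Z)\le\frac{n\|v\|^2}{4\eta^2}\le\frac K{\eta^2}.$$
Draw $\tilde W$ from $P_{W|Y}$, conditionally independently of $W$ given $Y$. Then $(\tilde W,Y)$ has the same distribution as $(W,Y)$. The function $\tilde f_w:=\mathbb E(f_W\mid\tilde W=w)$ is admissible. We generate a training set $S'$ from $(\tilde W,Y)$ in one of two ways.

1. With probability $1/(1+4\eta)$, draw $S'$ from the conditional distribution of $S$ given output $\tilde W$ under $A$. Then $S'\sim P_S$, and $\frac1n\sum_i\mathbb Ef_W(Z_i')=\langle\tilde f,u\rangle$.
2. With probability $4\eta/(1+4\eta)$, toss an independent fair coin for each $i$, and accordingly either set $Z_i'=Y_i$ or draw $Z_i'$ afresh from $P^-_{\tilde W}$. Given $\tilde W$, the $Z_i'$ are i.i.d. with distribution $\frac12(P^+_{\tilde W}+P^-_{\tilde W})=P_Z$. Again $S'\sim P_S$, and now $\mathbb Ef_W(Z_i')=\langle f-\tilde f,v\rangle/(4\eta)$.

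The mixture is a coupling of $\pi$ and $P_S$. It satisfies $I(W;S')\le I(W;Y)$, because $W\to Y\to S'$ is a Markov chain. Hence
$$(1+4\eta)\,g_S(f,K/\eta^2)\ge\langle\tilde f,u\rangle+\langle f-\tilde f,v\rangle=\Gamma(f)-\langle f,u-v\rangle+\langle\tilde f,u-v\rangle,$$
and (15) gives (13).

**Splitting the loss.** Combining (13) with Lemma 1 and $1+4\eta\le e^{4\eta}$, we get
$$\Gamma(f)\le e^{6\eta}\big(\omega(f)+\kappa/\eta^3\big)+6\kappa/\eta.$$
Under $\mathbb E_0$, the function $h-f$ is centered, is bounded by $2$, and has variance $\|h-f\|^2$. By (14), the Donsker–Varadhan inequality and Bernstein's bound on the moment-generating function,
$$\Gamma(h-f)\le\inf_{0<\lambda<3/2}\left(\frac\kappa\lambda+\frac{\lambda\|h-f\|^2}{2(1-2\lambda/3)}\right)=\sqrt{2\kappa}\,\|h-f\|+\frac{2\kappa}3.$$
Adding these inequalities and using $6/\eta+2/3\le\eta^{-3}$, which holds for $\eta\le1/3$, we obtain
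$$e^{-6\eta}\Gamma(h)-2\kappa/\eta^3\le\omega(f)+\sqrt{2\kappa}\,\|h-f\|\tag{16}$$
for every admissible $f$.

Inequality (16) extends to every $f\in\mathbb H^{\mathcal W}$. To see this, project each $f_w$ onto the closed convex set $\{y\in\mathbb H:\max y-\min y\le1\}$. The projection is $1$-Lipschitz and fixes each $h_w$, so it does not increase $\|h-f\|$. By (11) and the Sudakov–Fernique inequality, it does not increase $\omega(f)$ either.

**Duality.** The minimax theorem gives
$$\inf_f\big(\omega(f)+\sqrt{2\kappa}\,\|h-f\|\big)=\max_{x\in\mathcal M}\inf_f\big(\langle f,x\rangle+\sqrt{2\kappa}\,\|h-f\|\big).$$
The inner infimum on the right equals $\langle h,x\rangle$ if $\|x\|\le\sqrt{2\kappa}$, and $-\infty$ otherwise. Together with (16), this proves the lemma. ∎

### A.4 Proof of Lemma 3

**A log-concave coupling.** This step follows Hua et al. (2026). Fix $\theta\in(0,1)$. For $a\in\mathbb H^{\mathcal W}$ and $b\in\mathbb R^{\mathcal W}$, put
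$$\Lambda(a,b):=\mathbb E\log\sum_w\pi_we^{b_w+a_w\cdot G}-\sum_w\pi_wb_w-\theta\sqrt n\,\langle a,x\rangle.$$
Since $\mathbb EG=0$ and $\sum_w\pi_wx_w=0$, this function is invariant under a common shift of the $a_w$ or of the $b_w$. We may therefore minimize it on the subspace where $\sum_w\pi_wa_w=0$ and $\sum_w\pi_wb_w=0$.

On this subspace, $N(a,b):=\mathbb E\max_w(b_w+a_w\cdot G)$ is continuous and positively homogeneous. It is positive away from the origin, because the terms in the maximum have $\pi$-average zero. The coupling that defines $x$ gives $\sqrt n\langle a,x\rangle=\mathbb E(b_W+a_W\cdot G)\le N(a,b)$. Thus
$$\Lambda\ge(1-\theta)N+\log\min_w\pi_w,$$
and $\Lambda$ attains its minimum. At a minimizer, define the kernel
$$p_w(y):=\frac{\pi_we^{b_w+a_w\cdot y}}{\sum_{w'}\pi_{w'}e^{b_{w'}+a_{w'}\cdot y}}.$$
Stationarity gives $\mathbb Ep_w(G)=\pi_w$ and $\mathbb E(Gp_w(G))=\theta\sqrt n\,\pi_wx_w$. So this kernel couples $W\sim\pi$ with $G$ in such a way that $\mathbb E(G|W)=\theta\sqrt n\,x_W$. Each $p_w$ is log-concave.

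**Adding noise.** Under this coupling, let $Y_s=\sqrt s\,G+G'$ with an independent standard Gaussian vector $G'$. Put $\Sigma_s=\operatorname{Cov}(G\mid W,Y_s)$ and $\psi(s)=\mathbb E\operatorname{tr}\Sigma_s$. The conditional density of $G$ given $(W,Y_s)$ equals $e^{-(1+s)|y|_2^2/2}$ times a log-concave function. By the Brascamp–Lieb inequality, $\Sigma_s\preceq\mathrm{Id}/(1+s)$.

Applying (8) conditionally on $W$ gives $\psi'(s)\ge-\psi(s)/(1+s)$, and hence $\psi(s)\ge\psi(0)/(1+s)$. With $d=\dim\mathbb H$, we have $\psi(0)=d-\theta^2n\|x\|^2$. Using (8) again,
$$I(W;Y_s)=I(G;Y_s)-I(G;Y_s\mid W)=\frac12\int_0^s\Big(\frac d{1+s'}-\psi(s')\Big)ds'\le\frac{n\|x\|^2}2\log(1+s).$$
Choose $1+s=e^t$. Then $Y_s/\sqrt{1+s}$ is standard Gaussian, has mutual information at most $r$ with $W$, and has conditional mean $\theta\sqrt{1-e^{-t}}\sqrt n\,x_W$. Therefore $g_G(h,r)\ge\theta\sqrt{1-e^{-t}}\langle h,x\rangle$. Letting $\theta\to1$ completes the proof. ∎

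## B Proof of Theorem 3

**Choice of $P_Z$, $\ell$ and $A$.** Let $k=\lceil8/\rho\rceil$ and $n\ge k$. The parameters $\tau\in(0,1/6)$ and $d\in\mathbb N$ will depend only on $k$ and $t$. A sample is a pair $Z=(T,V)$. Its type $T\in\{0,\dots,k\}$ takes each nonzero value with probability $1/n$, and we call the sample *marked* if $T\ne0$. Independently of $T$, the *components* $V_1,\dots,V_k$ of $V$ are independent standard Gaussian vectors in $\mathbb R^d$.

A hypothesis $w$ consists of a vector $w_{ab}\in\mathbb R^d$ for each unordered pair of distinct $a,b\in\{1,\dots,k\}$. It *fits* the sample $(a,v)$ if $a\ne0$ and
$$|v_b-w_{ab}/2|^2\le(1+\tau)d/2\qquad\text{for all }b\ne a.$$
The loss is $0$ if $w$ fits the sample and $1$ otherwise. If $N_{\rm fit}$ is the number of fitted training samples, then every algorithm satisfies
$$n\,\mathrm{gen}=\mathbb EN_{\rm fit}-n\,(P_W\otimes P_Z)(W\text{ fits }Z).\tag{17}$$

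For each nonzero type $a$, let $U^a$ be the $V$-part of the first training sample of that type, or a fresh independent copy of $V$ if there is none. The algorithm $A$ outputs $W_{ab}:=U^a_b+U^b_a$. The $U^a$ are i.i.d. and independent of the sequence of types. We take $Q_W=P_W$.

**The divergence of $A$.** The output is independent of the sequence of types. Hence $I(W;Z_i)$ is at most the conditional mutual information between $W$ and the $V$-part of $Z_i$, given all types. For a fixed sequence of types, this information is $(k-1)\frac d2\log2$ if $Z_i$ is the first sample of a nonzero type, and zero otherwise. Summing over $i$ gives
$$\Delta\le\Delta_0:=k^2d/2.$$

**The generalization error of $A$.** Each nonzero type occurs with probability at least $1-1/e$. Independently of the types, $U^a_b-W_{ab}/2\sim\mathcal N(0,\mathrm{Id}/2)$. Moreover, among balls of a given radius, the centered one has the largest standard Gaussian measure. So (17) gives
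$$n\,\mathrm{gen}(A,\ell)\ge k(1-1/e)\Big(1-k\,\mathbb P\big(\chi_d^2>(1+\tau)d\big)\Big)-k\,\mathbb P\big(\chi^2_d\le(1+\tau)d/2\big)\ge\frac k2\tag{18}$$
once $d$ is large enough in terms of $k$ and $\tau$. In particular, $\Delta>0$.

**The classical bound.** Let $A'$ be any algorithm with $R(A')\le t\Delta_0$, and let $W'$ be its output. Consider all pairs $\{x,y\}$ of components taken from two distinct marked samples. The expected number of such pairs is at most $k^4$. Define two events:

- $E_1$ is the event that some pair satisfies $|x-y|^2<2(1-\tau)d$.
- $E_2$ is the event that some pair satisfies $|x+y-W'_{ab}|^2\le4\tau d$ for some $a\ne b$.

Suppose that $W'$ fits two training samples. Then some pair $\{x,y\}$ has both members within squared distance $(1+\tau)d/2$ of one point $W'_{ab}/2$. If the samples have distinct types $a$ and $b$, take component $b$ of the first and component $a$ of the second. If both have type $a$, take component $b$ of each, for any $b\ne a$. The parallelogram law gives
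$$|x+y-W'_{ab}|^2+|x-y|^2\le2(1+\tau)d.$$
Therefore $N_{\rm fit}\ge2$ implies $E_1\cup E_2$.

By the union bound, $\mathbb P(E_1)\le k^4\,\mathbb P(\chi_d^2<(1-\tau)d)$, which vanishes as $d\to\infty$. For $E_2$, note that $x+y$ has density at most $(4\pi)^{-d/2}$ and that the unit ball has volume at most $(2\pi e/d)^{d/2}$. So, under $P_{W'}\otimes P_S$, the event $E_2$ has probability at most $q:=k^6(2e\tau)^{d/2}$. For large $d$ we have $q<1$, and data processing for the KL divergence gives
$$\mathbb P(E_2)\le\frac{I(W';S)+\log2}{\log(1/q)}\le\frac{tk^2d/2+\log2}{\log(1/q)}\ \xrightarrow{d\to\infty}\ \frac{tk^2}{\log(1/(2e\tau))}.$$

Choose $\tau$ so that this limit is less than $1/(2k^2)$. Then choose $d$ so that (18) holds and $\mathbb P(E_1\cup E_2)\le1/(2k^2)$. These choices do not depend on $n$ or $A'$. The number $N$ of marked samples satisfies $\mathbb EN^2\le2k^2$. By (17) and the Cauchy–Schwarz inequality,
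$$n\,\mathrm{gen}(A',\ell)\le\mathbb EN_{\rm fit}\le1+\mathbb E\big(N\mathbb 1_{E_1\cup E_2}\big)\le2.$$

Consequently, the function $B$ that equals $2/n$ for $r\le t\Delta_0$ and $1$ otherwise is a classical bound. Combining this with (18) and $\rho k\ge8$, we conclude that
$$\rho\,\mathrm{gen}(A,\ell)-B(P_W,t\Delta)\ge\frac2n\ge\frac2{\Delta_0}\cdot\frac\Delta n.$$
This proves the theorem with $c=2/\Delta_0$. ∎
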